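# Trading Receive Dimensions for Accuracy in Sparse MIMO Channel Estimation Without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training a multi-antenna channel consumes both transmit energy and receive signal space dimensions. This paper determines the tradeoff between the two, up to constant factors, when the transmitter gets no feedback. The channel is block fading, with $N_T$ transmit and $N_R$ receive antennas. At most $D$ of its $D_{max}$ virtual coefficients are nonzero, and at most $K$ lie on any one receive beam. Let $\Lambda=\log D_{max}$ and fix $\epsilon>0$. For narrowband channels with $K\le N_TD_{max}^{-\epsilon}$, error of minimax order takes: (i) $\Theta(N_RK\Lambda)$ receive dimensions if the combiners are chosen in advance, and (ii) $\Theta(D\Lambda+N_R/\Lambda)$ if the receiver may adapt them. For $L$-tap channels with $K\le LD_{max}^{-\epsilon}$ that are trained by pilot tones, adaptation is less effective. Once the number $N_{tr}$ of receive dimensions exceeds $N_R+D$ by a fixed power of $\Lambda$, the best error is $\Theta\big(1+\log(K/\lceil D/N_R\rceil)/\log(N_{tr}/D)\big)$ times the unconstrained order.**

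## I. Introduction

A coherent multi-antenna (MIMO) link must spend resources on learning its channel. Bajwa, Sayeed, and Nowak [1] showed that multipath sparsity reduces this expense. They judged a scheme by its squared error at a given energy $\mathcal E$, by the number $M_{tr}$ of training vectors, and by the number $N_{tr}$ of receive dimensions that it occupies. With the notation of the abstract, put

$$\rho_0=N_TD\Lambda/\mathcal E .$$

Their beamspace scheme, NBE-BP, has error $O(\rho_0)$, but it reads all $N_R$ receive dimensions in at least $K$ slots. Their antenna-domain scheme, NBE-AP, reads only $O(D\Lambda^5)$ dimensions, but its error bound is larger by a factor that can reach $N_R$. The two advantages are obtained together in [1] only when the coefficients are spread evenly over the receive beams. We ask whether they can be obtained together for every sparsity pattern.

The answer depends on whether the receiver may use what it has heard to decide what to read next. For narrowband channels with $K\le N_TD_{max}^{-\epsilon}$ and $N_{tr}\ge CD\Lambda$, we show that the best errors of fixed and adaptive receivers are

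$$\rho_{\rm fix}\asymp_\epsilon\rho_0\Big(1+\frac{N_RK\Lambda}{N_{tr}}\Big),\qquad \rho_{\rm ad}\asymp_\epsilon\rho_0\Big(1+\frac{N_R}{\Lambda N_{tr}}\Big).\tag{1}$$

Thus the compromise made in [1] is forced on every fixed receiver. An adaptive receiver escapes it without feedback and without a longer training sequence, up to a constant factor. For wideband channels trained by pilot tones, we show that the escape is only partial, and we find the remaining loss in the range stated in the abstract.

Earlier lower bounds do not detect this tradeoff. Those of Candès and Davenport [2] and of Arias-Castro, Candès, and Davenport [3] depend on the total energy of the sensing vectors, and they show that unrestricted adaptivity gains at most a logarithmic factor. Shabara, Koksal, and Ekici [4] bound the number of MIMO measurements needed for a restricted isometry when every pilot is paired with every combiner. They do not bound the error at a given energy.

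The closest precedent for the adaptive result is the batch sparse recovery of Andoni, Kamma, Krauthgamer, and Price [5]. In our notation, they recover $N_R$ separately measured signals of total sparsity $D\ge N_R$ from $O(D\log N_T\log N_R)$ adaptive measurements, and they prove that adaptivity is necessary. Their signals need only be approximately sparse, but their measurements are noiseless and have no energy budget. Constrained adaptive sensing [6] includes noise, but spends energy only on the measurements that are selected. In our problem, every pilot that the receiver might want must be transmitted and paid for, whether or not it is read.

Our schemes borrow compressive binary search [7], [8], tree search and median estimation from streaming algorithms [9], [10], and precision sampling [11]. The converses use the channel capacity method, as in [12], and the testing argument of [3]. The new ingredients are a tree search whose constant-factor costs are charged to the branch points of the support, and a converse in which different row sparsities compete for the same pilot energy.

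Section II sets up the model. Section III proves (1), and Section IV treats pilot tones.

## II. Channel and Training Models

### A. Sparse Virtual Channels

We take the virtual representation used in [1] to be exact, and absorb its unitary Fourier matrices into the pilots and combiners. The channel is then a matrix $\mathbf H\in\mathbb C^{N_R\times N}$, with $N=N_T$ in the narrowband case. Its row $\mathbf h_i^T$ belongs to receive beam $i$ and has $D_i$ nonzero entries. Throughout, $D_{max}=N_RN\ge3$ and $\Lambda=\log D_{max}$.

*Definition 1 (Channel Class):* For integers $1\le K\le\min\{D,N\}$ with $D\le N_RK$, let $\mathcal H$ be the set of matrices with $\sum_iD_i\le D$ and $\max_iD_i\le K$. The nonzero entries are arbitrary.

### B. Training Without Feedback

*Definition 2 (Training Scheme):* The two terminals share a random seed $\omega$ that is independent of the channel and the noise. The pilots $\mathbf s_1,\dots,\mathbf s_{M_{tr}}$ depend only on $\omega$ and satisfy $\sum_t\|\mathbf s_t\|^2\le\mathcal E$. In slot $t$ the receiver observes

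$$\mathbf y_t=\mathbf V_t^H(\mathbf H\mathbf s_t+\mathbf w_t),$$

where the $\mathbf w_t\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ are independent and $\mathbf V_t$ has $r_t\ge0$ orthonormal columns. The receiver is *fixed* if $\mathbf V_t$ depends only on $\omega$. It is *adaptive* if $\mathbf V_t$ may also depend on $\mathbf y_1,\dots,\mathbf y_{t-1}$. We require $\mathbb E\sum_tr_t\le N_{tr}$ for every $\mathbf H\in\mathcal H$.

*Definition 3 (Error Level):* A scheme has error level $\rho>0$ if $\Pr(\|\widehat{\mathbf H}-\mathbf H\|_F^2>\rho)\le1/32$ for every $\mathbf H\in\mathcal H$. The infima of the error levels of fixed and adaptive schemes, for given $\mathcal E$ and $N_{tr}$, are $\rho_{\rm fix}$ and $\rho_{\rm ad}$.

By Markov's inequality, a scheme with worst-case mean squared error (MSE) $\eta$ has error level $32\eta$. All our lower bounds therefore hold for the MSE too.

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We write $\mathbf Y$ for all the observations and $\gamma_{t,i}=\|\mathbf V_t^H\mathbf e_i\|^2$. Note that $\gamma_{t,i}\le1$ and $\sum_i\gamma_{t,i}=r_t$.

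## III. Sparse Narrowband MIMO Channels

### A. Preliminaries

If $m$ independent events each have probability at most $p$, then

$$\Pr(\text{at least }\phi m\text{ of them occur})\le2^mp^{\phi m}.\tag{2}$$

A *probe of strength $\alpha$* on a set $S$ of columns is a pilot drawn uniformly from the sphere of radius $\sqrt{\alpha|S|}$ in $\mathbb C^S$. For a probe $\mathbf s$ and independent noise $w\sim\mathcal{CN}(0,1)$,

$$\Pr(|\mathbf h^T\mathbf s|^2\le x)\le\frac{x}{\alpha\|\mathbf h_S\|^2},\qquad \Pr(|\mathbf h^T\mathbf s+w|^2\le\tau)\le\frac{2(\tau+1)}{\alpha\|\mathbf h_S\|^2}.\tag{3}$$

The first bound follows from the $\mathrm{Beta}(1,|S|-1)$ law of the normalized projection. The second follows because $|z+w|^2\le\tau$ implies $|z|^2\le2\tau+2|w|^2$.

Our converses use the following *cell prior*. Take $n$ disjoint sets, called cells, of $B$ matrix entries each. Independently in each cell, set one uniformly chosen entry to $\pm\mu$ with a uniform sign. All other entries are zero.

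*Lemma 1 (Required Information):* Suppose that the cell prior is supported on $\mathcal H$, that a scheme has error level $\rho$, and that $\mu^2=64\rho/n$. Then $I(\mathbf H;\mathbf Y\mid\omega)\ge\frac n2\log(2B)$.

*Proof:* Round each cell of $\widehat{\mathbf H}$ to the nearest of its $2B$ possible values. A wrong cell contributes at least $\mu^2/2$ to the squared error. When that error is at most $\rho$, at most $n/32$ cells are wrong. The average probability of a wrong cell is therefore at most $1/16$.

Let $h_2$ be the binary entropy. Independence of the cells, Fano's inequality, and concavity of $h_2$ give $I\ge n[\frac{15}{16}\log(2B)-h_2(\frac1{16})]$. Finally, $h_2(\frac1{16})<0.34\log2$. ∎

### B. Fixed Receivers

We first show that a fixed receiver cannot make both the error and $N_{tr}$ small.

*Theorem 1 (Converse for Fixed Receivers):* For all $\mathcal E$ and $N_{tr}$,

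$$\rho_{\rm fix}\ge c\,\frac{N_TD}{\mathcal E}\cdot\frac{N_RK\log^2(N_T/K)}{N_{tr}}.$$

*Proof:* Choose a uniformly random set $\mathcal I$ of $R=\lfloor D/K\rfloor$ rows. Place $K$ cells of size $B=\lfloor N_T/K\rfloor$ in each of them. Then $n=RK\ge D/2$ and $2B\ge N_T/K$.

Given $\omega$ and $\mathcal I$, the design is deterministic, so the information in $\mathbf Y$ is at most the sum of the informations in the $\mathbf y_t$. The entries of $\mathbf H\mathbf s_t$ are independent and centered. They vanish outside $\mathcal I$ and have variance at most $\mu^2\|\mathbf s_t\|^2/B$. The Gaussian entropy bound and Hadamard's determinant inequality give

$$I(\mathbf H;\mathbf Y\mid\omega,\mathcal I)\le\mathbb E\sum_t\sum_{i\in\mathcal I}\log\Big(1+\frac{\mu^2\|\mathbf s_t\|^2\gamma_{t,i}}B\Big).\tag{4}$$

Now use $\log(1+x)\le\sqrt x$. Since $\mathbf V_t$ is independent of $\mathcal I$, the mean of $\sum_{i\in\mathcal I}\sqrt{\gamma_{t,i}}$ over $\mathcal I$ is at most $R\sqrt{r_t/N_R}$. Also, $\mathbb E\sum_t\|\mathbf s_t\|\sqrt{r_t}\le\sqrt{\mathcal EN_{tr}}$. Lemma 1 thus yields

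$$\frac{RK}2\log\frac{N_T}K\le R\mu\sqrt{\frac{\mathcal EN_{tr}}{BN_R}}.$$

Square this, and substitute $B\ge N_T/(2K)$ and $\rho\ge D\mu^2/128$. ∎

A matching scheme, which we call NBE-FC for *fixed combining*, interpolates between the two schemes of [1].

<u>NBE-FC Training</u>: Put $M=M_{tr}=4\lceil C_0K\Lambda\rceil$ for a large constant $C_0$, and $r=\min\{N_R,\lfloor N_{tr}/M\rfloor\}$. Draw independent probes $\mathbf u_t$ of strength one on all columns, and send $\mathbf s_t=\sqrt{\mathcal E/(MN_T)}\,\mathbf u_t$. Draw independent Haar-distributed combiners $\mathbf V_t$ with $r$ columns.

<u>NBE-FC Reconstruction</u>: Take a least-squares fit over $\mathcal H$.

*Theorem 2 (NBE-FC MSE):* If $N_{tr}\ge CD\Lambda$, then some realization of this design satisfies, for all $\mathbf H\in\mathcal H$,

$$\mathbb E\|\widehat{\mathbf H}-\mathbf H\|_F^2\le C\rho_0\big(1+N_RK\Lambda/N_{tr}\big).$$

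*Proof:* Fix a unit vector $\mathbf h$. By (2) and (3), with probability at least $1-2^{-M}$, we have $|\mathbf h^T\mathbf u_t|\ge1/16$ in at least $3M/4$ slots. The $2K$-sparse unit vectors have a net of mesh $1/(32\sqrt{N_T})$ and size $\exp(O(K\Lambda))$. We can therefore fix the $\mathbf u_t$ so that every $2K$-sparse $\mathbf h$ satisfies $|\mathbf h^T\mathbf u_t|\ge\|\mathbf h\|/32$ in at least $3M/4$ slots.

Let $\boldsymbol\Delta\in\mathcal H-\mathcal H$ have unit Frobenius norm. The rows for which the last inequality holds in slot $t$ carry, on average over $t$, at least $3/4$ of the energy of $\boldsymbol\Delta$. They thus carry at least half of it in at least $M/2$ slots. In those slots, $\|\boldsymbol\Delta\mathbf u_t\|^2\ge2^{-11}$.

For a unit vector $\mathbf z$ and $r<N_R$, the variable $\|\mathbf V_t^H\mathbf z\|^2$ has the $\mathrm{Beta}(r,N_R-r)$ law. Hence

$$\Pr(\|\mathbf V_t^H\mathbf z\|^2\le y)=\Pr(\mathrm{Bin}(N_R-1,y)\ge r)\le(eN_Ry/r)^r.$$

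For $y=2^{-8}r/(eN_R)$ the bound is $2^{-8r}$, and it also holds when $r=N_R$. Apply (2) to $M/2$ of the slots just found. With probability at least $1-2^{-rM}$,

$$\sum_t\|\mathbf V_t^H\boldsymbol\Delta\mathbf u_t\|^2\ge cMr/N_R.\tag{5}$$

The square root of the left side is $\sqrt{MN_T}$-Lipschitz in $\boldsymbol\Delta$. A net of mesh $c/\sqrt{D_{max}}$ on the admissible $\boldsymbol\Delta$ has size $\exp(O(D\Lambda))$. Moreover, $rM\ge\min\{C_0D\Lambda,N_{tr}/2\}$, because $N_RK\ge D$. So some choice of the $\mathbf V_t$ satisfies (5), with a smaller $c$, for all such $\boldsymbol\Delta$.

The measurement map $\mathcal A$ then obeys $\|\mathcal A\boldsymbol\Delta\|^2\ge c\,\mathcal Er\|\boldsymbol\Delta\|_F^2/D_{max}$ on $\mathcal H-\mathcal H$. For least squares, $\|\mathcal A(\widehat{\mathbf H}-\mathbf H)\|$ is at most twice the largest projection of the noise onto one of $\exp(O(D\Lambda))$ subspaces of dimension at most $2D$. By a chi-square tail bound, this maximum has mean square $O(D\Lambda)$. The MSE is therefore $O(\rho_0N_R/r)$, and $N_R/r\le1+2N_RM/N_{tr}$. ∎

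*Remark 1:* Suppose that $K\le N_TD_{max}^{-\epsilon}$. Theorem 1 shows that the order $N_RK\Lambda$ of receive dimensions used by NBE-BP is necessary for error $O(\rho_0)$. When $K=D$, it also shows that the error bound of NBE-AP is within $O_\epsilon(\Lambda^4)$ of the best possible for a fixed receiver with the same $N_{tr}\asymp D\Lambda^5$.

### C. Adaptive Receivers: Converse

*Theorem 3 (Converse for Adaptive Receivers):* For all $\mathcal E$ and $N_{tr}$,

$$\rho_{\rm ad}\ge c\,\frac{N_T}{\mathcal E}\left[N_{tr}\Big(\Big(\frac{D_{max}}D\Big)^{D/(4N_{tr})}-1\Big)+\frac{DN_R}{N_{tr}}\right].\tag{6}$$

The first term in brackets is at least $\frac D4\log(D_{max}/D)$, which recovers the order of the bound in [2]. Its exponential growth for small $N_{tr}$ parallels the phenomenon found in [13] for nonadaptive regression.

*Proof:* If $D\le N_R$, take $D$ cells of $\lfloor N_R/D\rfloor$ whole rows each. Otherwise, place $p=\lfloor D/N_R\rfloor\le K$ cells of size $\lfloor N_T/p\rfloor$ in every row. In both cases, $D/2\le n\le D$ and $nB\ge D_{max}/2$.

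For the first term, let $x_t$ be the conditional mean of $\|\mathbf H\mathbf s_t\|^2$ given $\omega$ and the past observations. Given these, $\mathbf y_t$ carries information at most $r_t\log(1+x_t/r_t)$, read as zero if $r_t=0$. Since the pilots are independent of $\mathbf H$,

$$\mathbb E\sum_tx_t\le\mu^2N_R\mathcal E/B\le128\rho\mathcal E/N_T.$$

The function $r\log(1+x/r)$ is concave, increasing in both arguments, and homogeneous of degree one. The chain rule and Lemma 1 therefore give

$$\frac D4\log\frac{D_{max}}D\le N_{tr}\log\Big(1+\frac{128\rho\mathcal E}{N_TN_{tr}}\Big),$$

which is the first term of (6).

For the second term, we follow [3]. Empty each cell independently with probability $1/2$, and take $\mu^2=D_{max}/(8\mathcal EN_{tr})$. For a given cell, let $P_0$ be the law of $(\omega,\mathbf Y)$ when the cell is empty. Let $P_z$ be the law when it holds a specified value $z=\pm\mu$ at $(i,x)$. Conditioning on the other cells and using the chain rule,

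$$\mathrm{KL}(P_0\|P_z)\le\mu^2\,\mathbb E\Big[\sum_t|s_{t,x}|^2\gamma_{t,i}\;\Big|\;\text{cell empty}\Big]\le2\mu^2\,\mathbb E\sum_t|s_{t,x}|^2\gamma_{t,i}.$$

The average of this bound over the cells and their nonzero values is at most

$$\frac{2\mu^2}{nB}\,\mathbb E\sum_t\|\mathbf s_t\|^2r_t\le\frac{4\mu^2\mathcal EN_{tr}}{D_{max}}=\frac12.$$

By Pinsker's inequality, the average total variation distance is at most $1/2$. Every decoder thus gets an expected fraction of at least $1/4$ of the cells wrong. Rounding $\widehat{\mathbf H}$ gets an expected fraction of at most $1/32+4\rho/(n\mu^2)$ wrong. Hence $\rho\ge cn\mu^2$, which is the second term. ∎

### D. Adaptive Receivers: Selective Listening

The scheme NBE-SL has four steps. The transmitter sends every pilot described below, whatever the receiver has heard. The constants $c$ in the strengths are small enough that each step uses energy at most $\mathcal E/4$. All random choices are independent.

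<u>Step 0 (Coarse Estimate)</u>: Run NBE-FC with $O(D\Lambda)$ receive dimensions, and subtract the contribution of its estimate from all later observations. The remaining steps estimate the residual, which we again call $\mathbf H$. It has at most $D'=2D$ nonzero entries, and at most $K'=2K$ in each row.

<u>Step 1 (Row Search)</u>: Let $G\ge1$ be the least power of two with $G\ge C_1N_R/N_{tr}$, for a large constant $C_1$. Split the rows into $\lceil N_R/G\rceil$ groups of size at most $G$, all of them initially live.

At level $j=0,\dots,\log_2G$, send two probes of strength $\alpha_j=c2^{-j/2}\mathcal E/N_T$ on all columns. In both slots, read each live group through a uniformly random unit combiner supported on that group. The group passes if either output has $|y|^2>3$. The halves of a passing group are live at the next level, a single row being left whole.

Finally, send one more probe of strength $c\mathcal E/N_T$ on all columns. Read each row that passed the last level, and retain it if $|y|^2>\Lambda$.

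<u>Step 2 (Column Search)</u>: Put $b=1+\lceil\sqrt\Lambda\rceil$ and $d=1+\lceil\log N_T/\log b\rceil$. Take nested partitions $\mathcal P_0,\dots,\mathcal P_d$ of the columns in which each block has at most $b$ children. Here $\mathcal P_0$ is a single block, and both $\mathcal P_{d-1}$ and $\mathcal P_d$ consist of single columns. Let $m$ be the least even integer with $2^m\ge16\max\{b,d\}$. Since $d=O(b^2)$, we have $m=O(\log b)$, and so

$$m(b+d)=O(\Lambda).\tag{7}$$

A *node* is a pair consisting of a row and a block. The retained rows give the live nodes at level 0. At each level $j=1,\dots,d$, perform $m$ rounds of the following procedure.

- Give each $P\in\mathcal P_{j-1}$ a uniform label $\varphi(P)\in\{1,\dots,48K'\}$, and each $S\in\mathcal P_j$ a uniform label $\psi(S)\in\{1,\dots,48\}$.
- Assign $S$ to the slot indexed by $(\varphi(\text{parent of }S),\psi(S))$. In each slot, send a probe of strength $\alpha=c\mathcal E/(N_Tmd)$ on the union of the blocks assigned to it.
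- For each live node $(i,P)$, read beam $i$ in the 48 slots with first index $\varphi(P)$.

A child $(i,S)$ of a live node becomes live if its own slot has $|y|^2>4$ in at least $m/2$ rounds. Let $\mathcal T$ be the set of entries that are live at level $d$.

<u>Step 3 (Estimation)</u>: Perform $n=\lceil3\log_2D_{max}\rceil+1$ rounds. In each, label the columns uniformly from $\{1,\dots,256K'\}$. For each label, send $\sqrt{\alpha'}$ times the indicator vector of its columns, where $\alpha'=c\mathcal E/(N_Tn)$.

For $(i,x)\in\mathcal T$, read beam $i$ in the slot that contains $x$, and divide by $\sqrt{\alpha'}$. Estimate $H_{ix}$ by the medians of the real and imaginary parts of these $n$ values. Estimate all other entries by zero, and add back the coarse estimate.

*Theorem 4 (NBE-SL MSE):* If $N_{tr}\ge CD\Lambda$, then NBE-SL uses $O(K\Lambda)$ pilots and at most $N_{tr}$ receive dimensions on average. For all channels in $\mathcal H$, its MSE is at most

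$$C\,\frac{N_TD}{\mathcal E}\Big(\Lambda+\frac{N_R}{N_{tr}}\Big).$$

*Proof:* The pilot count follows from (7) and $\log G=O(\Lambda)$. The combiners in any slot have disjoint supports, so they are orthonormal. We condition on Step 0 and bound the cost and error of each later step.

*Cost of Step 1.* A zero group passes with probability at most $2e^{-3}<1/10$. The expected numbers $a_j$ of live groups thus satisfy $a_{j+1}\le2D'+a_j/5$. The step reads $O(N_R/G+D\Lambda)$ dimensions on average. The expected number of zero rows retained is at most $N_Re^{-\Lambda}\le1$.

*Error of Step 1.* Let a nonzero row $i$ belong to a live group $g$ at level $j$. Let $\mathbf v$ be the combiner and $\mathbf H_g$ the submatrix of that group. We have $\|\mathbf H_g\mathbf s\|\ge|\mathbf h_i^T\mathbf s|$. Applying the first bound in (3) to $\mathbf s$, and then to $\mathbf v$, gives

$$|\mathbf v^H\mathbf H_g\mathbf s|^2\ge\alpha_j\|\mathbf h_i\|^2\xi_1\xi_2/|g|,\qquad\Pr(\xi_1\le x)\le x,\quad\Pr(\xi_2\le x)\le x.$$

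In particular, $\Pr(\xi_1\xi_2\le x)\le2\sqrt x$. Including the noise as in (3), one output falls below the threshold with probability at most $2\sqrt{8|g|/(\alpha_j\|\mathbf h_i\|^2)}$. The two outputs are independent and $|g|\le2^{-j}G$, so

$$\|\mathbf h_i\|^2\Pr(i\text{ is lost at level }j)\le32\cdot2^{-j}G/\alpha_j=O(2^{-j/2}GN_T/\mathcal E).$$

By (3), the final test adds $O(\Lambda N_T/\mathcal E)$. The lost rows therefore have expected total energy $O(D(G+\Lambda)N_T/\mathcal E)$.

*Error of Step 2.* Consider a nonzero entry $h$, and put $p=10/(\alpha|h|^2)$. By (3), the node containing it fails each round with probability at most $p$, whatever else shares its slot. If $p\le1/16$, then by (2) the entry is lost at some level with probability at most

$$d(4p)^{m/2}\le16dp\,2^{-m}\le p.$$

If $p>1/16$, then $|h|^2<160/\alpha$. In both cases, $|h|^2\Pr(\text{lost})\le160/\alpha=O(\Lambda N_T/\mathcal E)$. The lost entries have expected total energy $O(\rho_0)$.

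*Cost of Step 2.* Call a node *branching* if at least two of its children are nonzero. If $\beta_j$ counts the branching nodes at level $j$, then $\sum_j\beta_j\le D'$.

Let $(i,S)$ be a zero child of a live node $(i,P)$ that is not branching. In a given round, its output can exceed the threshold in only three ways:

- $S$ has the same $\psi$-label as its nonzero sibling, of which there is at most one;
- $P$ has the same $\varphi$-label as another nonzero node of row $i$;
- the noise exceeds the threshold.

Each event has probability at most $1/48$. By (2), the child becomes live with probability at most $2^m16^{-m/2}=2^{-m}$.

Let $f_j$ be the expected number of live zero nodes at level $j$. Charge all $b$ children to each branching node. Then

$$f_0\le1,\qquad f_j\le b\beta_{j-1}+b2^{-m}(f_{j-1}+D')\le b\beta_{j-1}+(f_{j-1}+D')/16.$$

Summing gives $\sum_jf_j=O((b+d)D)$. By (7), the step reads at most $48m\sum_j(f_j+D')=O(D\Lambda)$ dimensions on average. No block splits at the last level, so $f_d\le2^{-m}f_{d-1}=O(D)$. Hence $\mathbb E|\mathcal T|=O(D)$.

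*Step 3.* This step reads at most $n\,\mathbb E|\mathcal T|=O(D\Lambda)$ dimensions on average. Fix $(i,x)\in\mathcal T$. Call a round *clean* if $x$ shares its label with no other nonzero entry of row $i$. By (2), at least $n/4$ rounds are unclean with probability at most $2^{-n}\le D_{max}^{-3}/2$.

At least half of any list of real numbers are as large in modulus as its median. If fewer than $n/4$ rounds are unclean, the squared error is therefore at most $4/n$ times the sum of the squared noise values. This contributes at most $4/\alpha'$ in expectation.

Otherwise, the squared error is at most $2/n$ times the sum of the $n$ squared errors. Given the labels, that has mean at most $2(N_T\|\mathbf h_i\|^2+1/\alpha')$. Summing over $\mathcal T$, the estimation error is $O(\rho_0)+\|\mathbf H\|_F^2/D_{max}$.

It remains to average over Step 0. By Theorem 2, the residual has expected energy $O(N_R\rho_0)$, so the last term has mean $O(\rho_0)$. The total cost is $O(D\Lambda+N_R/G)$, which is at most $N_{tr}$ for large $C_1$ and $C$. Since $G=O(1+N_R/N_{tr})$, the theorem follows. ∎

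*Corollary 1 (Narrowband Tradeoff):* Let $K\le N_TD_{max}^{-\epsilon}$. Then (1) holds for $N_{tr}\ge CD\Lambda$. For any sufficiently large constant $A$, the least $N_{tr}$ that permits error level $A\rho_0$ is $\Theta_{A,\epsilon}(N_RK\Lambda)$ for fixed receivers and $\Theta_{A,\epsilon}(D\Lambda+N_R/\Lambda)$ for adaptive ones. Either kind needs $M_{tr}=\Omega_{A,\epsilon}(K\Lambda)$.

*Proof:* We have $\log(D_{max}/D)\ge\log(N_T/K)\ge\epsilon\Lambda$, so the claims about the error and $N_{tr}$ follow from Theorems 1–4. In particular, the first term of (6) forces $N_{tr}=\Omega_{A,\epsilon}(D\Lambda)$.

Every receiver can be simulated from the full outputs. With $\mathbf V_t=\mathbf I$, inequality (4), Lemma 1, and Jensen's inequality give $\epsilon K\Lambda/2\le M_{tr}\log(1+256AK\Lambda/M_{tr})$. This implies the last claim. ∎

*Remark 2:* NBE-SL is thus order-optimal in all three criteria of [1] at once. For example, let $D=K=N_R$ and $N_T=N_R^2$. Adaptation at the receiver reduces the required $N_{tr}$ from order $N_R^2\Lambda$ to order $N_R\Lambda$.

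*Remark 3:* Theorem 4 bounds expectations, whereas [1] gives bounds with probability tending to one. To impose a deterministic cap, run the scheme with mean budget $N_{tr}/64$ and stop reading at $N_{tr}$. By Markov's inequality, the error level keeps its order. Step 0 uses exhaustive search, but it can be omitted if $\|\mathbf H\|_F^2\le D_{max}\rho_0$. The other steps run in polynomial time.

## IV. Sparse Wideband MIMO Channels

Now let the channel have $L$ taps. Place their beamspace matrices side by side, so that $N=N_TL$. As in [1], a slot is one of $Q\ge L$ tones of an OFDM symbol, and each combiner acts on one slot. Sending $\mathbf s_t\in\mathbb C^{N_T}$ on tone $q$ produces the effective pilot $\mathbf f_q\otimes\mathbf s_t$, where $\mathbf f_q=(e^{-j2\pi q\ell/Q})_{\ell=0}^{L-1}$. We still require $\sum_t\|\mathbf s_t\|^2\le\mathcal E$, and we do not limit the number of OFDM symbols.

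Theorem 1 applies with $(N_T,\mathcal E)$ replaced by $(N_TL,L\mathcal E)$. Theorem 4 does not carry over, because a tone cannot be confined to a block of delays. To measure the resulting loss, put

$$k_0=\lceil D/N_R\rceil,\qquad\Gamma=1+\frac{\log(K/k_0)}{\log(N_{tr}/D)}.$$

*Theorem 5 (Converse for Pilot Tones):* If $K\le LD_{max}^{-\epsilon}$ and $N_{tr}\ge2D\Lambda$, then every adaptive scheme has error level $\rho\ge c\epsilon^2\rho_0\Gamma$.

*Proof:* Choose an angle of departure on which the pilots have expected total energy at most $E=\mathcal E/N_T$. We use only its $L$ columns. On these columns, all entries of the effective pilot in slot $t$ have the same squared modulus $\alpha_t$, and $\mathbb E\sum_t\alpha_t\le E$.

Put $\kappa=\lceil(N_{tr}/D)^3\rceil$ and $J=1+\lfloor\log(K/k_0)/\log\kappa\rfloor$. Then $\Gamma/5\le J\le2\Lambda\le N_{tr}/D$. For the $J$ values $k=k_0,k_0\kappa,\dots,k_0\kappa^{J-1}$, the intervals $(E/(\kappa k),E/k]$ are disjoint. Fix one such $k$ for which the $\alpha_t$ in its interval have expected sum at most $E/J$.

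Use the first $R=\lfloor D/k\rfloor\le N_R$ rows, with $k$ cells of size $\lfloor L/k\rfloor$ in each. Put $X=128\rho E/D$, so that $\mu^2E\le X$. Lemma 1 gives $I(\mathbf H;\mathbf Y\mid\omega)\ge\epsilon D\Lambda/4$.

The rows are independent. Writing $\mathbf H_{-i}$ for the rows other than $i$, we have

$$I(\mathbf H;\mathbf Y\mid\omega)\le\sum_{i\le R}\sum_tI(\mathbf h_i;\mathbf y_t\mid\omega,\mathbf H_{-i},\mathbf y_1,\dots,\mathbf y_{t-1}).\tag{8}$$

Write the squared noiseless output of row $i$ in slot $t$ as $k\mu^2\alpha_t\xi_{t,i}$. That output is a sum of $k$ independent symmetric terms of equal modulus. Given $\omega$, therefore, $\xi_{t,i}$ has mean one and second moment at most three.

Under the conditioning in (8), row $i$ is seen through a scalar Gaussian channel with known power gain $\gamma_{t,i}$. By the Gaussian entropy bound and Jensen's inequality, for each $\omega$ its term is at most

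$$\min\big\{\log(1+k\mu^2\alpha_t),\ k\mu^2\alpha_t\,\mathbb E[\gamma_{t,i}\xi_{t,i}\mid\omega]\big\}.$$

We split the slots into three ranges.

- *Strong slots, $\alpha_t>E/k$.* Here $\log(1+k\mu^2\alpha_t)\le\sqrt{k\mu^2\alpha_t}\le k\mu\alpha_t/\sqrt E$. These slots contribute at most $Rk\mu\sqrt E\le D\sqrt X$.
- *Middle slots, $E/(\kappa k)<\alpha_t\le E/k$.* By the choice of $k$, these contribute at most $Rk\mu^2E/J\le DX/J$.
- *Weak slots, $\alpha_t\le E/(\kappa k)$.* The receiver may select slots with large $\xi_{t,i}$, but $\gamma\xi\le J\gamma+\xi^2/(4J)$ for $0\le\gamma\le1$. These slots thus contribute at most $JXN_{tr}/\kappa+3DX/(4J)\le2DX/J$.

Altogether, $\epsilon\Lambda/4\le\sqrt X+3X/J$. Since $J\le2\Lambda$ and $\epsilon\le1$, this forces $X\ge c\epsilon^2\Lambda J$, which proves the theorem. ∎

We next describe a scheme, WBE-SL, that attains this bound. Let $\mathbf u=\mathbf f_q\otimes\mathbf a$, where the tone $q$ is uniform and $\mathbf a$ is $\sqrt{N_T}$ times the beamspace image of a uniformly chosen transmit antenna. The entries of $\mathbf u$ have modulus one, and $\mathbb E\,\mathbf u\mathbf u^H=\mathbf I$. Sending $\sqrt{\alpha/N_T}\,\mathbf u$ costs energy $\alpha$.

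We use the restricted isometry theorem for bounded orthonormal systems [14, Th. 12.31] in the following form. For every $k$, there are $m=O(k\Lambda^4)$ realizations of $\mathbf u$ such that the matrix $\boldsymbol\Psi$ with rows $\mathbf u^T/\sqrt m$ satisfies $\|\boldsymbol\Psi\mathbf x\|^2\ge\frac23\|\mathbf x\|^2$ for all $2k$-sparse $\mathbf x$.

<u>WBE-SL Training</u>: Let $\kappa\ge2$ be a power of two, to be chosen below. Let $k_1$ be the least power of two that is at least $C_2\Lambda^3k_0$, for a large constant $C_2$. Put $k_j=\kappa^{j-1}k_1$, and let $J$ be the first index with $k_J\ge K$.

*Block* $j$, for $1\le j\le J$, consists of the pilots of a matrix $\boldsymbol\Psi_j$ as above, with $k=k_j$. They have equal energies, with total $\mathcal E/(2J)$.

Each block $j\ge2$ is preceded by one *test* for every power of two $k$ with $k_{j-1}<k\le k_j$ and $k<2K$. A test has $\lceil C\Lambda\rceil$ rounds. Each round sends independent copies $\mathbf u_t$ of $\mathbf u$ with energies $\alpha/t$, for $t=1,\dots,16k$. There are $O(\Lambda)$ tests in all, so the choice $\alpha=c\mathcal E/\Lambda^3$ keeps their total energy below $\mathcal E/2$.

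<u>WBE-SL Reconstruction</u>: Put $\lambda^2=CJ\Lambda N_T/\mathcal E$ and $\sigma^2=18\lambda^2$. Reading block $j$ on beam $i$ gives, after scaling, $\mathbf y=\boldsymbol\Psi_j\mathbf h_i+\boldsymbol\eta$, with noise variance $2JN_T/\mathcal E$. To *decode* the row, replace its estimate by a sparsest vector $\mathbf x$ with

$$\|\mathbf x\|_0\le k_j,\qquad\|\boldsymbol\Psi_j^H(\mathbf y-\boldsymbol\Psi_j\mathbf x)\|_\infty\le\lambda,$$

or by zero if there is none. Decode every row in block 1.

Before block $j\ge2$, let $\boldsymbol\delta_i$ be the current residual of row $i$, and write $k^-=k_{j-1}$. For the test with parameter $k$, put

$$\theta=k\sigma^2/2,\qquad G=\big\lfloor c\min\{N_Rk^-/D,\ k/\Lambda^3\}\big\rfloor.$$

Then $1\le G\le N_R$ if $C_2$ is large. In each round, partition the rows uniformly at random into groups of size $G$, one of which may be smaller. In slot $t$, read each group $g$ through one combiner with fresh random signs. Subtracting the current estimates and scaling gives

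$$Z_{g,t}=t^{-1/2}\sum_{i\in g}\pm\boldsymbol\delta_i^T\mathbf u_t+\text{noise},$$

with noise variance at most $GN_T/\alpha$. The group is *positive* if $\max_t|Z_{g,t}|^2\ge\theta/8$. A row is *flagged* if its group is positive in at least half the rounds.

In block $j$, decode the rows flagged by any of its tests. If there are more than $2^{12}D/k^-$ of them, stop.

*Theorem 6 (WBE-SL Error):* Suppose that $N_{tr}\ge C(\Lambda^7N_R+\Lambda^{14}D)$. For a suitable $\kappa$, WBE-SL never reads more than $N_{tr}$ dimensions. For each $\mathbf H\in\mathcal H$, it has $\|\widehat{\mathbf H}-\mathbf H\|_F^2\le C\rho_0\Gamma$ with probability at least $1-1/(32D_{max})$.

*Proof:* *Decoding.* By a Gaussian union bound, $\|\boldsymbol\Psi_j^H\boldsymbol\eta\|_\infty\le\lambda$ for all beams and blocks, except with probability $1/(64D_{max})$. On this event, suppose that a row with $D_i\le k_j$ is decoded in block $j$. The true row is feasible, so the error $\boldsymbol\delta$ is $2D_i$-sparse, and

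$$\tfrac23\|\boldsymbol\delta\|^2\le\|\boldsymbol\Psi_j\boldsymbol\delta\|^2\le2\lambda\|\boldsymbol\delta\|_1\le2\lambda\sqrt{2D_i}\,\|\boldsymbol\delta\|.$$

Thus $\|\boldsymbol\delta\|^2\le D_i\sigma^2$. We prove by induction that, after block $j$, this bound holds for every row with $D_i\le k_j$. The case $j=1$ is immediate.

Assume the bound after block $j-1$, and condition on the past. Call a row *quiet* if $\|\boldsymbol\delta_i\|^2\le2^{-11}k^-\sigma^2$, and *loud* otherwise. At most $D/k^-$ rows have $D_i>k^-$, and the other rows have total residual energy at most $D\sigma^2$. Hence at most $2^{12}D/k^-$ rows are loud, and the quiet rows have total residual energy at most $2D\sigma^2$.

*Detection.* Let $k/2<D_i\le k$ and $\|\boldsymbol\delta_i\|^2>\theta$. The residual is $2k$-sparse, so $\xi=|\boldsymbol\delta_i^T\mathbf u|^2/\|\boldsymbol\delta_i\|^2$ has mean one and is at most $2k$. For at least one of the two signs of row $i$, the modulus of $Z_{g,t}$ is at least that of row $i$'s term. Therefore, given the partition,

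$$\sum_{t\le16k}\Pr(|Z_{g,t}|^2\ge\theta/8)\ge\frac12\sum_{t\le16k}\Pr(8\xi\ge t)=\frac12\,\mathbb E\lfloor8\xi\rfloor\ge\frac72.$$

The slots are independent, so a round misses this row with probability at most $e^{-7/2}<1/16$.

*False alarms.* Let row $i$ be quiet, and note that $\theta\ge k^-\sigma^2$. Its group can be positive only in one of three ways.

- The group contains a loud row. This has probability at most $2^{12}DG/(k^-N_R)$.
- Some noise value has squared modulus at least $\theta/32$. This has probability at most $16k\exp(-ck/(G\Lambda^2))$.
- In some slot, the signal from the quiet rows of the group has squared modulus at least $\theta/32$.

For the third event, let $a$ be the residual energy of those rows. Given the partition, the variables $|\sum\pm\boldsymbol\delta_{i'}^T\mathbf u_t|^2$ have a common law with mean $a$. Summing their tails at the points $t\theta/32$ bounds the probability by $32a/\theta$. The mean of this bound over the partition is at most $1/64+64DG/(k^-N_R)$.

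If the constant in $G$ is small, the three probabilities sum to at most $1/16$.

*Induction step.* Apply (2) and a union bound over rows and tests. Except with total probability $1/(64D_{max})$, every row considered under detection is flagged, and no quiet row is flagged. In particular, the receiver does not stop.

Consider a row with $D_i\le k_j$. If it is flagged, decoding gives the required bound. If it is unflagged and $D_i\le k^-$, it keeps its earlier bound. Otherwise, some test has $k/2<D_i\le k$, and so $\|\boldsymbol\delta_i\|^2\le\theta<D_i\sigma^2$. This completes the induction. The final error is at most $D\sigma^2=O(J\rho_0)$.

*Cost.* Block 1 takes $O(\Lambda^7(N_R+D))$ dimensions. Each later block takes $O(\kappa D\Lambda^4)$, and $J=O(\Lambda)$. Each test takes

$$O(\Lambda k\lceil N_R/G\rceil)=O(\Lambda\kappa D+\Lambda^4N_R).$$

The total is at most $C\Lambda^7(N_R+\kappa D)$. Choose the largest power of two $\kappa$ for which this is at most $N_{tr}$. The hypothesis gives $\kappa\ge\sqrt{N_{tr}/D}$. Hence $J\le2+\log(K/k_0)/\log\kappa\le2\Gamma$. ∎

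*Remark 4:* When $K\le LD_{max}^{-\epsilon}$ and $N_{tr}\ge C(\Lambda^7N_R+\Lambda^{14}D)$, Theorems 5 and 6 give $\rho_{\rm ad}\asymp_\epsilon\rho_0\Gamma$. For example, take $N_T=1$, $D=K=N_R$, and $L=D^2$. The error $O(\rho_0)$ stated in [1] for wideband training then requires $N_{tr}\ge D^{1+\Omega(1)}$, even with an adaptive receiver. A budget of $D$ times a sufficiently large fixed power of $\log D$ costs a factor of order $\log D/\log\log D$ in error. By Theorem 4, a narrowband channel with the same matrix size and sparsity needs only $O(D\log D)$ dimensions and suffers no such loss. We have not optimized the number of pilot tones in WBE-SL, and we do not determine the wideband tradeoff below the threshold of Theorem 6.

## References

[1] W. U. Bajwa, A. Sayeed, and R. Nowak, "Compressed sensing of wireless channels in time, frequency, and space," in *Proc. Asilomar Conf.*, 2008.

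[2] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, 2013.

[3] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inform. Theory*, 2013.

[4] Y. Shabara, C. E. Koksal, and E. Ekici, "How long to estimate sparse MIMO channels," arXiv:2101.07287, 2021.

[5] A. Andoni, L. Kamma, R. Krauthgamer, and E. Price, "Batch sparse recovery, or how to leverage the average sparsity," arXiv:1807.08478, 2018.

[6] M. A. Davenport, A. K. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," *IEEE Trans. Signal Processing*, 2016.

[7] M. A. Davenport and E. Arias-Castro, "Compressive binary search," in *Proc. IEEE ISIT*, 2012.

[8] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inform. Theory*, 2014.

[9] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, 2005.

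[10] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[11] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. IEEE FOCS*, 2011.

[12] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. IEEE FOCS*, 2011.

[13] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electron. J. Statist.*, 2012.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.
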